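# Exact Output Schemas of Property-Graph Queries: Decidable for Local Queries, Undecidable in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph query turns the graphs that conform to an input schema into a family of result graphs. Existing inference procedures describe this family by testing finitely many candidate shapes. We ask for its *exact* output schema: a finite set of shapes that holds on every result and entails every other shape that does. We consider a single conjunctive G-CORE query and nested ProGS shapes over a finite vocabulary. Shapes may target all nodes, and use no identifiers, counting, path expressions, or recursion. A query is *local* if each edge it creates between two different pattern variables runs parallel to a pattern edge, and nothing it creates links different components of the pattern. Local queries may match cyclic patterns, drop and relabel data, and create nodes. For them, we give an algorithm that decides whether an exact output schema exists and computes it if so. The existence of uniform interpolants of $\mathcal{ALCI}$ TBoxes is a special case. Without locality, the problem is $\Sigma^0_2$-complete, already for one fixed acyclic query that turns paths of length two into edges. For this query, no algorithm computes exact schemas, even under the promise that they exist.

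## 1 Introduction

A composable graph query returns a graph, and whoever consumes that graph needs to know its schema. Seifer, Hernández, Lämmel, and Staab [1] study this question for conjunctive G-CORE [3] queries and a fragment of the shape language ProGS [4]. Given input shapes and a query, their procedure either certifies that a candidate shape holds on all results or gives no answer. An output schema is assembled from the candidates that pass.

Even a complete test for single shapes would leave the main question open. Shapes can be nested, so there are infinitely many candidates, and one must know when to stop. The goal, posed as the problem OutputShapes in [2], is the most restrictive schema that all results satisfy. We call it the *exact* output schema. In [2], and in the schema elicitation of Boneva et al. [5], this problem is posed for flat shapes, of which each vocabulary admits only finitely many. For nested shapes, an exact schema need not exist.

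Three features of queries stand in the way. First, queries forget data, and forgotten data can have consequences at every depth. Second, queries enforce cycles, for example by adding the reverse of each edge. A shape cannot express such a cycle, yet infinitely many shapes follow from it. Third, queries rewire the graph, so that nodes close together in the input end up far apart in the output.

We show that the first two obstacles can be overcome. If an exact schema exists for a local query, the connected results are of two kinds. Those of the first kind can be explained without visible cycles and without created nodes, and they are governed by a regular class of trees. The others have bounded size up to bisimilarity. The third obstacle cannot be overcome in general: rewiring lets the input schema drive a two-head automaton over the result.

### 1.1 Contributions

For single queries and the identifier-free shapes of Section 2, we prove the following.

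1. For local queries, it is decidable whether an exact output schema exists, and one can be computed if it does (Theorem 7).
2. For arbitrary queries, existence is $\Sigma^0_2$-complete. Hardness holds for a fixed query with two non-local edges. For that query, no computable bound on the depth of candidates suffices, even when an exact schema exists (Theorem 8).
3. Hardness persists for every richer schema language contained in monadic second-order logic (Remark 23).
4. The existence of uniform interpolants is decidable for $\mathcal{ALCI}$ TBoxes (Corollary 21).

### 1.2 Roadmap of the Paper

Section 2 fixes graphs, shapes, and queries. Section 3 states the problem, the algorithm, and the two theorems. Sections 4 and 5 give the constructions behind them, and Section 6 derives the theorems from a series of propositions. Section 7 reviews related work, and Section 8 concludes. Appendix A contains the full proofs of the propositions.

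## 2 Foundations

### 2.1 Graphs and Shapes

Every problem instance includes a finite set $\Lambda$ of *atoms*, which stand for labels and key-value pairs. A *color* is a subset of $\Lambda$. A *graph* is a directed multigraph whose nodes and edges have colors. Graphs in proofs may be infinite. Homomorphisms preserve sources, targets, and colors. A *tree* is a connected graph without undirected cycles (so without loops or multiple edges) in which every node has finitely many neighbors.

**Definition 1 (Shapes).** Node constraints $\varphi$ and edge constraints $\psi$ are given by

$$\varphi ::= \top \mid a \mid \neg\varphi \mid \varphi\wedge\varphi \mid \exists^{\rightarrow}\psi \mid \exists^{\leftarrow}\psi, \qquad \psi ::= \top \mid a \mid \neg\psi \mid \psi\wedge\psi \mid {\Rightarrow}\varphi \mid {\Leftarrow}\varphi,$$

where $a\in\Lambda$. The quantifiers range over outgoing and incoming edges, and $\Rightarrow$ and $\Leftarrow$ refer to the target and source of an edge. A *shape* requires a constraint of all nodes, or all edges, that satisfy a target. The target is an atom or $\top$.

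This is the language sProGS of [1] with two changes. We omit identifiers, and we allow the target $\top$, which corresponds to the concepts `m:node` and `m:edge` used there. A finite set of shapes amounts to requiring one node constraint at every node. We therefore use *schema* and *constraint* for a node constraint, and call a graph *valid* for it if all its nodes satisfy it.

### 2.2 Types and Bisimilarity

An edge of color $c$ from $u$ to $v$ provides a *step* from $u$ to $v$ with *letter* $c$, and a step from $v$ to $u$ with letter $c^-$. Write $u\approx_0 u'$ if the two nodes have the same color. Write $u\approx_{m+1}u'$ if, in addition, every step from either node is matched by a step from the other with the same letter and a $\approx_m$-equivalent endpoint. The classes of $\approx_m$ are the *$m$-types*. *Bisimilarity* is the largest relation that satisfies the same matching condition. We use these standard facts [10].

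- There are finitely many $m$-types, each defined by a constraint. Every constraint is equivalent to a disjunction of $m$-types for some computable $m$. We then say that it has *depth* $m$.
- Nodes of finitely branching graphs are bisimilar iff they are $\approx_m$-equivalent for all $m$. For two graphs with at most $b$ nodes each, $m=2b$ suffices.
- If two connected graphs contain bisimilar nodes, then every node of either is bisimilar to a node of the other. We call such graphs bisimilar.
- The *unravelling* $U(D,u)$ is the tree of all finite sequences of steps from $u$ in $D$, backtracking included. Each of its nodes is bisimilar to its *origin*, the endpoint of the sequence.

### 2.3 Queries

**Definition 2 (Query).** A query $q$ consists of two finite uncolored graphs, a nonempty *pattern* $P$ and a *template* $H$. They may share nodes and edges, and a shared edge has the same endpoints in both. The other elements of $H$ are *fresh*. Each element of $P$ has a set of admissible colors, each shared element has a recoloring function, and each fresh element has a color.

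A *match* is a map $\mu:P\to G$ that preserves sources and targets and respects the admissible colors. The result $q(G)$ is the union of one copy of $H$ per match. In the copy for $\mu$, a shared element $x$ becomes $\mu(x)$, recolored, and a fresh element $z$ becomes a new element $(z,\mu)$. Elements of the form $\mu(x)$ are called *kept*. Each gets the union of the colors it receives.

This covers the queries of [1]. Conditions in the pattern give the admissible colors, and set and remove clauses give the recoloring functions.

**Definition 3 (Local Query).** A *piece* of $H$ is either an edge between shared nodes, or a maximal connected set of fresh nodes together with all incident edges. Its *ports* are the shared nodes it touches. A *shortcut* is a fresh edge between two distinct shared nodes that are not adjacent in $P$. A query is *local* if it has no shortcut and the ports of each piece lie in one connected component of $P$.

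**Example 4.** Selecting by any pattern, removing labels, and reversing or renaming edges are local. So is creating a node for each grandparent–grandchild path and linking it to both ends. Creating a direct edge from grandparent to grandchild is a shortcut.

## 3 Formalizing the Problem

Fix a schema $S_{\rm in}$ and a query $q$. An *input* is a finite graph valid for $S_{\rm in}$, and an *output* is a graph $q(G)$ for an input $G$. Let $\mathrm{Th}$ be the set of constraints for which all outputs are valid.

**Definition 5 (Exact Output Schema).** A schema is *exact* if it belongs to $\mathrm{Th}$ and every finite graph valid for it is valid for all of $\mathrm{Th}$.

Let $S_m$ be the disjunction of the $m$-types that occur in outputs. It is the strongest member of $\mathrm{Th}$ of depth $m$. Thus, if some schema of depth $m$ is exact, so is $S_m$.

**Example 6.** Let $S_{\rm in}$ say that every `Agent` has an `obs` edge to a `Person`. Let $q$ keep the `obs` edges and their endpoints. An exact schema consists of $S_{\rm in}$ and the requirements that all edges carry `obs` and that every node has an incident edge. Indeed, every finite graph valid for this schema is its own result.

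Now let $q$ also add a reverse edge `obsBy` for each `obs` edge. For every $\varphi$, a node of an output that satisfies $\varphi$ and has an outgoing `obs` edge can reach $\varphi$ along `obs` followed by `obsBy`. We will see in Section 6 that this query has no exact schema.

The algorithm uses a class of trees $\mathcal K$, defined in Section 4, and two computable bounds.

> **Algorithm 1.** *Require:* a schema $S_{\rm in}$ and a local query $q$.
>
> 1. Compute $m_0$ (Proposition 18) and $b$ (Proposition 20). Put $m_1=2b+m_0+1$.
> 2. For each disjunction $\varphi$ of $m_0$-types, test whether
>    - (α) every tree valid for $\varphi$ belongs to $\mathcal K$, and
>    - (β) every connected component of every output is valid for $\varphi$ or bisimilar to a graph with at most $b$ nodes.
> 3. If some $\varphi$ passes both tests, return $S_{m_1}$. Otherwise return NONE.

**Theorem 7 (Local Queries).** *All steps of Algorithm 1 are effective. It returns an exact schema if one exists, and NONE otherwise.*

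**Theorem 8 (Arbitrary Queries).** *Existence of an exact schema is in $\Sigma^0_2$. It is $\Sigma^0_2$-complete for a fixed query $q^\star$ with an acyclic pattern and two shortcuts, each bridging a path of length two. Under the promise that an exact schema for $q^\star$ exists, no algorithm computes one from $S_{\rm in}$, and no computable function bounds its least depth.*

## 4 Tree Approximations of Query Results

Let $q$ be local. Let $k\ge3$ bound the number of elements (nodes and edges) of $P$ and of $H$, and let $S_{\rm in}$ have depth $m_{\rm in}$.

### 4.1 Profiles and Mosaics

**Definition 9 (Profile).** A *decorated* graph additionally assigns an $m_{\rm in}$-type to each node, and homomorphisms must preserve this assignment. Inputs are decorated with their true types. A *site* is a node or an ordered pair of distinct adjacent nodes. A *probe* is a decorated graph with at most $k$ elements, some of whose nodes are pinned to position 1 or 2. The *profile* $\mathrm{pr}(G,s)$ of a site $s$ is the set of probes that have a homomorphism into $G$ sending the nodes pinned to position $i$ to the $i$-th node of $s$.

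Probes are taken up to isomorphism, so there are finitely many. The profile of a pair determines the profiles of its two nodes.

A match is a homomorphism from a colored and decorated copy of $P$, and such a copy is a probe. Hence the profile of a node tells whether the node is kept, what its output color is, and whether it has a loop or a fresh neighbor in the output. The profile is *plain* if the node is kept and has neither.

Likewise, the profile of a pair $(u,v)$ tells the letters of the output steps from $u$ to $v$. It is *plain* if there is exactly one letter, and *silent* if there is none. A profile contained in a silent one is silent. Since $q$ has no shortcuts, distinct kept nodes that are adjacent in $q(G)$ form a site of $G$.

Let $d$ be $3$ plus $k$ times the number of probes.

**Definition 10 (Mosaic).** A *mosaic* is a subgraph $M$ of an input $G$ with at most $d$ elements, together with the profiles $\pi(s)=\mathrm{pr}(G,s)$ of its sites. It *witnesses* $s$ if $\mathrm{pr}(M,s)=\pi(s)$.

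Let $s$ be a node or a non-silent pair of $M$. The *visible part* of $(M,s)$ consists of the nodes reachable from $s$ through non-silent pairs. A *folding* of $(M,s)$ into a tree is a map $f$ on the visible part such that:

- each node $x$ of the visible part has a plain profile whose output color is the color of $f(x)$;
- each non-silent pair $(x,y)$ in it has a plain profile whose letter is that of a step from $f(x)$ to $f(y)$.

Every site of an input is witnessed by a mosaic taken from that input. To obtain one, take the site, an edge joining it if it is a pair, and one image of each probe in its profile.

### 4.2 Annotating Trees

**Definition 11 (The Class $\mathcal K$).** An *annotation* $A$ of a tree assigns a set of node profiles to each node and a set of pair profiles to each ordered pair of adjacent nodes. The annotation $\Phi(A)$ contains a profile $\tau$ at a site $t$ iff the following hold.

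- **(A1)** Some mosaic $M$ witnesses a site $s$ with $\pi(s)=\tau$ and has a folding $f$ of $(M,s)$ with $f(s)=t$. Moreover, $\pi(s')\in A(f(s'))$ for all nodes and non-silent pairs $s'$ of the visible part.
- **(A2)** If $t$ is a node, then for every neighbor $v$ of $t$ the set $A(t,v)$ contains a profile whose first node has profile $\tau$.

Let $A^0$ contain all profiles everywhere, and let $A^{i+1}=\Phi(A^i)$. The class $\mathcal K$ consists of the trees in which $A^i(u)\ne\emptyset$ for all $i$ and all nodes $u$.

**Example 12.** For the second query of Example 6, every non-silent pair has at least two letters. No pair profile is plain, so no tree with an edge belongs to $\mathcal K$.

## 5 Encoding Computations with Shortcuts

### 5.1 The Query

**Definition 13 (The Query $q^\star$).** The pattern consists of three disjoint paths

$$x_0\xrightarrow{\mathsf E}y_0,\qquad x_1\xrightarrow{\mathsf F_1}z_1\xrightarrow{\mathsf F_2}y_1,\qquad x_2\xrightarrow{\mathsf B_1}z_2\xrightarrow{\mathsf B_2}y_2,$$

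where each edge must carry the atom shown. The template shares the nodes $x_i$ and $y_i$, with unchanged colors. It has three fresh edges of empty color: $x_0\to y_0$, $x_1\to y_1$, and $y_2\to x_2$.

On a suitably labeled input path $\alpha_0\,\beta_0\,\alpha_1\,\beta_1\cdots$, the query links $\alpha_i$ with $\alpha_{i+1}$ and $\beta_i$ with $\beta_{i+1}$. The path itself disappears. Input shapes can thus coordinate two walks that are far apart in the output.

### 5.2 Two-Head Automata

Let $\Gamma\subseteq\Lambda$ be an alphabet containing $\triangleright$, $\triangleleft$, and $\#$. The *symbol* of a node is $\gamma$ if $\gamma$ is its only atom in $\Gamma$, and a junk symbol otherwise. A word of symbols is *complete* if it starts with $\triangleright$ and either is infinite without $\triangleleft$ or has its only $\triangleleft$ at the end. We view words as directed paths with edges of empty color.

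**Definition 14 (Automaton).** An automaton $\mathcal A$ has finitely many states, an initial state $p_0$, and a partial function $\delta$. This function maps a state and two symbols either to *stop* or to a state and a direction $\mathsf X\in\{\mathsf F,\mathsf B\}$. If the first symbol is $\triangleleft$, the value is *stop* or undefined.

A *run* from a node $u$ is a sequence of triples $(p_i,\alpha_i,\beta_i)$ with $\alpha_0=u$ and $\beta_0$ a successor of $u$. In each transition, $\delta$ maps $p_i$ and the symbols of $\alpha_i,\beta_i$ to some $(p_{i+1},\mathsf X)$. The node $\alpha_{i+1}$ is a successor of $\alpha_i$. The node $\beta_{i+1}$ is a successor of $\beta_i$ if $\mathsf X=\mathsf F$, and a predecessor if $\mathsf X=\mathsf B$. A run is *successful* if it is infinite or ends where $\delta$ gives *stop*. Let $L(\mathcal A)$ be the set of complete words with no successful run from their first node.

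From a deterministic linear-bounded automaton we construct $\mathcal A$ such that $L(\mathcal A)$ consists exactly of the accepting computations

$$\triangleright\,c_0\,\#\,c_1\,\#\cdots\#\,c_t\,\triangleleft\qquad(t\ge1)$$

whose configurations have even length. While $\alpha$ reads $c_0$, the head $\beta$ alternates between positions 1 and 0. If $|c_0|$ is even, then $\beta$ is at position 0 when $\alpha$ reaches the first $\#$. From then on both heads move forward, one configuration apart. The finite control checks that $c_0$ is initial and of even length, that consecutive blocks have equal length and are successive configurations, and that the last block is accepting.

The automaton stops at any failed check, junk symbol, or second $\triangleright$. Its function $\delta$ is undefined only when $\alpha$ reads $\triangleleft$ and all checks have passed. In particular, the run on an infinite complete word is always successful.

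### 5.3 The Input Shapes

**Definition 15 (The Schemas $S_{\mathcal A}$ and $S_{\rm base}$).** The states of $\mathcal A$ serve as additional atoms. The input schema $S_{\mathcal A}$ requires the following.

- **(I1)** Each node whose symbol is not $\triangleleft$ has an outgoing edge carrying $\mathsf E$.
- **(I2)** Each node with symbol $\triangleright$ has an outgoing edge carrying $\mathsf E$ and $p_0$.
- **(I3)** For each edge carrying a state $p$, the function $\delta$ is defined on $p$ and the symbols of the source and target. If its value is $(p',\mathsf X)$, the edge carries $\mathsf F_1$. It is then followed by an edge carrying $\mathsf F_2$ and $\mathsf X_1$, which is followed by an edge carrying $\mathsf X_2$ and $p'$.

The schema $S_{\rm base}$ requires that all edges have empty color, that every node has an incident edge, and that every node whose symbol is not $\triangleleft$ has a successor.

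## 6 Metatheory

We first record that single constraints can be tested. This is a routine application of guarded negation [8].

**Proposition 16 (Single Constraints).** *For every query:*

1. *Membership in $\mathrm{Th}$ is decidable, so $S_m$ is computable.*
2. *If $G$ is an infinite graph valid for $S_{\rm in}$, then $q(G)$ is valid for $\mathrm{Th}$.*

*Furthermore, entailment between schemas is decidable, and an $m$-type that occurs in a graph valid for a schema also occurs in a finite such graph.*

### 6.1 Local Queries

Throughout this subsection, $q$ is local.

**Proposition 17 (Properties of $\mathcal K$).**

1. *The class $\mathcal K$ is defined by a computable sentence of monadic second-order logic (MSO).*
2. *The set $A^i(u)$ depends only on the $(i\cdot d)$-type of $u$. Hence a tree belongs to $\mathcal K$ if, for all $m$, all its $m$-types occur in members of $\mathcal K$. In particular, $\mathcal K$ is closed under bisimilarity.*
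3. *Every tree in $\mathcal K$ is valid for $\mathrm{Th}$.*

**Proposition 18 (Depth Bound).** *One can compute $m_0$ with the following property. If $\mathcal K$ is the class of trees valid for some constraint, then it is so for a constraint of depth $m_0$.*

A *model* is a finite connected graph valid for $\mathrm{Th}$. A model $C$ is *isolated* if, for some $m$, every model that shares an $m$-type with $C$ is bisimilar to $C$. The next two propositions give the division into two kinds of results.

**Proposition 19 (Non-Isolated Models).** *If an exact schema exists, the unravellings of every non-isolated model belong to $\mathcal K$.*

The idea is to graft many different models onto a truncated unravelling, so that its nodes become pairwise distinguishable. An output that imitates this tree can only do so by foldings.

**Proposition 20 (Isolated Models).** *One can compute $b$ such that every isolated model is bisimilar to a graph with at most $b$ nodes.*

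Here the idea is to chain copies of a given input to copies of a small one. Isolation forces the two ends of the resulting output to belong to the same bisimilarity class of graphs.

Together with Example 12, these propositions settle Example 6. If the second query had an exact schema, all output components would be isolated, and so of bounded size up to bisimilarity. The results on long directed `obs` paths are not.

*Proof of Theorem 7.* Test (α) is an MSO statement about finitely branching trees. It is decidable by Rabin's theorem that the MSO theory of the countably branching tree is decidable [9]. For (β), Lemma 25 gives a constraint $\varphi^b$ of depth $m_1$ such that a finite connected graph is valid for $\varphi^b$ iff it is valid for $\varphi$ or bisimilar to a graph with at most $b$ nodes. So (β) says $\varphi^b\in\mathrm{Th}$, which is decidable.

Suppose $\varphi$ passes both tests, and let $D$ be a finite connected graph valid for $S_{m_1}$. If $D$ is valid for $\varphi$, its unravelling is in $\mathcal K$, so $D$ is a model by Proposition 17. Otherwise, take a node of $D$ that violates $\varphi$, and an output component $O$ containing its $m_1$-type. Both $D$ and $O$ are valid for $\varphi^b$ but not for $\varphi$, so both are bisimilar to graphs with at most $b$ nodes. They share a $2b$-type and are therefore bisimilar. Again $D$ is a model. Thus $S_{m_1}$ is exact.

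Conversely, let $S$ be exact. By Proposition 20 there are finitely many isolated models up to bisimilarity. For each such model $C$ whose unravellings are not in $\mathcal K$, choose an $m$ that isolates it and add to $S$ a conjunct forbidding the $m$-types of $C$. We claim that the resulting schema $S'$ defines $\mathcal K$.

Let $T$ be a tree valid for $S'$. Each $n$-type of $T$ occurs in a finite connected graph valid for $S'$. That graph is a model, and its unravellings are in $\mathcal K$, either by Proposition 19 or by the choice of $S'$. Hence $T\in\mathcal K$ by Proposition 17(2).

Now let $T\in\mathcal K$. It is valid for $\mathrm{Th}$, and thus for $S$. Suppose a node of $T$ had a forbidden $m$-type of $C$. For every $n\ge m$, its $n$-type occurs in an output component, and that component is bisimilar to $C$. Since $C$ is finite, $T$ is bisimilar to $C$. The unravellings of $C$ would then be in $\mathcal K$, a contradiction.

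By Proposition 18, some $\varphi$ of depth $m_0$ defines $\mathcal K$. It passes (α) trivially, and (β) by Propositions 19 and 20. ∎

A *uniform $\Sigma$-interpolant* of a TBox $\mathcal T$ is a TBox over the signature $\Sigma$ that entails the same concept inclusions over $\Sigma$ as $\mathcal T$.

**Corollary 21.** *It is decidable whether an $\mathcal{ALCI}$ TBox has a uniform $\Sigma$-interpolant in $\mathcal{ALCI}$, and one can be computed if it exists.*

*Proof.* Represent interpretations by graphs whose nodes carry concept names and whose edges carry exactly one role name. Let $S_{\rm in}$ express $\mathcal T$ and this format. The pattern consists of a single node and a separate edge with a role name from $\Sigma$. We omit the edge if no model of $\mathcal T$ has one. The template shares the whole pattern and removes the concept names outside $\Sigma$.

Models of $\mathcal T$ are closed under disjoint union, so the output components are exactly the components of $\Sigma$-reducts of finite models. On graphs of this format, constraints and $\mathcal{ALCI}$ concepts are effectively equivalent. By the finite model property, exact schemas and uniform interpolants translate into each other. ∎

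### 6.2 Arbitrary Queries

**Proposition 22 (Output Theory of $q^\star$).** *Let $\mathcal A$ be constructed as in Section 5.2, and let $S_{\rm in}=S_{\mathcal A}$ and $q=q^\star$.*

1. *A finite graph is valid for $\mathrm{Th}$ iff it is valid for $S_{\rm base}$ and every node with symbol $\triangleright$ starts a successful run.*
2. *An exact schema exists iff $L(\mathcal A)$ is finite.*
3. *The schema $S_{\rm base}$ is exact iff $L(\mathcal A)$ is empty.*

*Proof of Theorem 8.* An exact schema exists iff there is an $m$ such that $S_m$ entails $S_n$ for all $n$. By Proposition 16, this is a $\Sigma^0_2$ condition.

For hardness, take a Turing machine, and a linear-bounded automaton that accepts exactly the encodings of its halting computations, chosen to have even length. Then $L(\mathcal A)$ is finite iff the machine halts on finitely many inputs. This property is $\Sigma^0_2$-complete [16].

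Next, accept only the encoding of the halting computation on the empty input, if there is one. Then $L(\mathcal A)$ has at most one word, so an exact schema exists. It is equivalent to $S_{\rm base}$ iff the machine does not halt. Since equivalence is decidable, computing the schema would decide the halting problem. A computable depth bound $m$ would let us compute it as $S_m$. ∎

**Remark 23.** If $L(\mathcal A)$ is infinite, no MSO sentence holds in exactly the finite graphs valid for $\mathrm{Th}$. Otherwise, $L(\mathcal A)$ would be regular by Proposition 22(1) and Büchi's theorem. But its words have arbitrarily long first blocks, and pumping inside that block destroys the equality of block lengths. So for every schema language between ours and MSO, it is $\Sigma^0_2$-hard to decide whether $\mathrm{Th}$ is equivalent to a schema of that language on finite graphs.

## 7 Related Work

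Seifer et al. [1, 2] give sound tests for candidate shapes and obtain output schemas by enumeration. Theorem 7 provides a stopping criterion for local queries, and Theorem 8 shows that none exists in general. Boneva et al. [5] elicit the tightest output schema, in exponential time, for transformations defined by acyclic conjunctive path queries. They allow regular paths and cardinality bounds, which we do not, but their schemas consist of flat participation constraints. Type checking against a *given* output schema is a different problem, studied in [5] and, for XML views, in [15]. That views can destroy finite specifiability is classical for relational dependencies [13].

The closest technical precedent is the theorem of Lutz and Wolter [6] that the existence of uniform interpolants is decidable for $\mathcal{ALC}$. The survey [7] records this problem as decidable for $\mathcal{EL}$ and $\mathcal{ALC}$; we have not found the $\mathcal{ALCI}$ case in the literature. Proposition 18 adapts their idea of pumping pairs of trees that agree up to a given depth. It uses an exchange property of the kind found in work on locally testable tree languages [12]. Cycles, created nodes, and rewiring do not arise in [6]; they are the subject of Propositions 19, 20, and 22.

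Mosaics and elimination sequences are standard tools for modal and guarded logics, and foldings resemble the treeification of Bárány, Gottlob, and Otto [11]. Checking computations with two heads goes back to Rosenberg [14].

## 8 Conclusion

For a local query and identifier-free shapes, one can decide whether the output theory has a finite axiomatization and compute it if so. Two shortcuts of length two can make both tasks impossible.

Several questions remain open. Algorithm 1 is non-elementary as stated, and we have not determined the complexity of the local case. We do not classify individual non-local queries, nor queries that are non-local only because a fresh node links different components of the pattern. The positive result also does not cover identifiers, counting, or sequences of queries.

## A Proofs

### A.1 Single Constraints (Proposition 16)

The guarded negation fragment GNFO is built from atomic formulas by $\wedge$, $\vee$, $\exists$, and negations $g\wedge\neg\chi$, where the atomic formula $g$ contains all free variables of $\chi$. Formulas with at most one free variable may be negated freely. Satisfiability is decidable, and satisfiable sentences have finite models [8].

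Encode a graph by its nodes, with a unary predicate for each atom and a binary predicate $R_c$ for the edges of color $c$. This merges parallel edges of equal color, which changes neither $G$ nor $q(G)$ up to bisimilarity. Types are expressed by unary GNFO formulas, which proves the last sentence of the proposition. A GNFO formula $\mathrm{match}(\bar x)$ states that $\bar x$ lists the node images of a match.

By induction on $\varphi$, we construct a unary formula that holds at a kept node iff the node satisfies $\varphi$ in $q(G)$. For each fresh template node $z$, we also construct a Boolean combination of unary formulas over $\bar x$ that holds for a match $\mu$ iff $(z,\mu)$ satisfies $\varphi$.

Boolean connectives are immediate. The output color of a kept element depends on its input color and on which shared elements some match sends to it. These are GNFO conditions on the node, or on the endpoints of the edge. For $\exists^{\rightarrow}\psi$, and symmetrically for $\exists^{\leftarrow}\psi$, there are three cases.

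- The edges at a fresh node are those of the template, so a disjunction suffices.
- A fresh edge at a kept node $x$ is found by $\exists\bar x\,(\mathrm{match}(\bar x)\wedge x_i=x\wedge\chi)$, where $\chi$ is a Boolean combination of unary formulas.
- A kept edge of input color $c$ is found by $\exists y\,(R_c(x,y)\wedge\chi)$, where $\chi$ is a Boolean combination of GNFO formulas in $x$ and $y$. Its negations can be guarded by $R_c(x,y)$.

Hence "$G$ is valid for $S_{\rm in}$ and some node of $q(G)$ violates $\varphi$" is a GNFO sentence. Parts 1 and 2 follow. ∎

### A.2 Properties of $\mathcal K$ (Proposition 17)

**Lemma 24 (Profiles).**

1. *The finite set of mosaics is computable.*
2. *If every node of a decorated graph has the profile of some node of an input, the graph is valid for $S_{\rm in}$.*
3. *Let $s_1$ and $s_2$ be sites with equal profiles in disjoint decorated graphs $G_1$ and $G_2$. Identifying $s_1$ with $s_2$ node by node preserves the profiles of all sites of $G_1$ and $G_2$.*

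*Proof.* (1) A profile is a Boolean combination of GNFO conditions on one node or on the endpoints of an edge. So the existence of a valid graph containing a given subgraph with given profiles is a GNFO satisfiability question. Distinctness of nodes is expressed with new, pairwise disjoint unary predicates.

(2) A node profile records the color and decoration of the node, and the letters and endpoint decorations of its steps. By induction on $i\le m_{\rm in}$, every node therefore has the $i$-type prescribed by its decoration. All these decorations occur in inputs.

(3) Consider a homomorphism from a probe into the glued graph, pinned at a site of $G_1$. Take the part of the probe that is mapped into $G_2$, and pin the nodes mapped to $s_2$. This is a probe in $\mathrm{pr}(G_2,s_2)=\mathrm{pr}(G_1,s_1)$. It can thus be remapped into $G_1$ without moving those nodes, which gives a homomorphism of the whole probe into $G_1$. The other inclusion is trivial, and the case of $G_2$ is symmetric. ∎

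*Proof of Proposition 17(1).* The operator $\Phi$ is monotone, so the $A^i$ decrease. There are finitely many mosaics, and each has finitely many foldings at a given site. Hence $A=\bigcap_iA^i$ satisfies $A\subseteq\Phi(A)$, and it contains every annotation with this property. A tree is thus in $\mathcal K$ iff it has an annotation $A\subseteq\Phi(A)$ that is nonempty at all nodes. This is an MSO condition, and it is computable by Lemma 24(1).

*Proof of (2).* We show by induction that $A^i(t)$ depends only on the $(i\cdot d)$-types of the nodes of $t$ and, for a pair, on its letter. Let $t$ and $t'$ agree in this sense for $i+1$.

The image of a folding at $t$ is a subtree with at most $d$ nodes. Working outward from $t$, we map it homomorphically into the other tree, sending $t$ to $t'$ and preserving $(i\cdot d)$-types. Composition gives a folding at $t'$, so (A1) transfers. Condition (A2) transfers because the steps at two equivalent nodes match up to $(i\cdot d)$-types.

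*Proof of (3).* Let $u$ be a node of $T\in\mathcal K$, and let $A\subseteq\Phi(A)$ be nonempty at all nodes. We build a decorated graph $G$, an *intended* profile for each of its sites, and a partial map $h$ from its nodes to $T$. Silence refers to intended profiles. We maintain two invariants:

- no non-silent pair joins $\mathrm{dom}(h)$ to its complement;
- each node or non-silent pair $s$ in $\mathrm{dom}(h)$ has its intended profile in $A(h(s))$.

Start with one node, mapped to $u$, whose intended profile is in $A(u)$. Apply each of the following operations once to each possible argument, in a fair order. A copied mosaic brings its profiles $\pi$ along as intended profiles.

1. For a node or non-silent pair $s$ in $\mathrm{dom}(h)$, take the mosaic and folding from (A1). Attach a new copy of the mosaic by identifying its witnessed site with $s$, and extend $h$ by the folding.
2. For $x\in\mathrm{dom}(h)$ and a neighbor $v$ of $h(x)$, take the pair profile from (A2), and a mosaic and folding for it from (A1). Attach a new copy by identifying only the first node of the witnessed pair with $x$, and extend $h$ by the folding.
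3. For $x\notin\mathrm{dom}(h)$, attach at $x$ a new copy of a mosaic that witnesses its intended profile. Do not extend $h$.

Each operation preserves the invariants. Let $G$ be the limit.

Suppose we attached, instead of each mosaic, the whole input from which it was taken. By Lemma 24(3), at each finite stage the sites coming from mosaics would have exactly their intended profiles. The graph $G$ is a subgraph of the union of these stages, and probes are finite. So every actual profile in $G$ is contained in the intended one. Equality holds at witnessed sites, which include all nodes and all non-silent pairs in $\mathrm{dom}(h)$. By Lemma 24(2), $G$ is valid for $S_{\rm in}$.

Let $x\in\mathrm{dom}(h)$. Its profile is plain, so $x$ is kept, has the color of $h(x)$ in $q(G)$, and has no loop or fresh neighbor there. A step from $x$ in $q(G)$ therefore leads to another kept node $y$. As $q$ has no shortcuts, $(x,y)$ is a site of $G$. It cannot be silent, so $y\in\mathrm{dom}(h)$. The pair then has its intended plain profile, whose letter is that of the step from $h(x)$ to $h(y)$.

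Conversely, operation 2 supplies a matching step for every step from $h(x)$. Thus $h$ is a bisimulation, and $u$ satisfies $\mathrm{Th}$ by Proposition 16(2). ∎

### A.3 Depth Bound (Proposition 18)

**Classes of rooted trees.** For rooted trees $X,Y$ with the same root color, let $X\vee Y$ be obtained by identifying the roots. A *branch* is a step from the root together with the subtree below it. Put $X\equiv X'$ if the root colors agree and, for all $Y$, we have $X\vee Y\in\mathcal K$ iff $X'\vee Y\in\mathcal K$.

The MSO theory of $X\vee Y$ up to a given quantifier rank is determined by those of $X$ and $Y$, by the usual composition of games. So Proposition 17(1) yields a computable bound $N$ on the number of $\equiv$-classes. Put $m_0=N^2+1$.

Replacing a subtree by an equivalent one preserves the class. So does duplicating a branch, since $\mathcal K$ is closed under bisimilarity. The class of $X$ is therefore determined by its root color and the *set* of pairs (letter, class of subtree) of its branches.

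Let $\simeq_m$ be defined like $\approx_m$, but on rooted trees and using only steps from parent to child. It is compatible with $\vee$, and $U(T,u)\simeq_mU(T',u')$ iff $u\approx_mu'$. If $Y\simeq_mY'$, every node of $X$ has the same $m$-type in $X\vee Y$ and in $X\vee Y'$. To see this, copy steps within $X$, answer downward steps in $Y$ or $Y'$ according to $\simeq_m$, and answer upward steps by going up.

Let $R_m$ be the set of pairs of classes that have $\simeq_m$-equivalent representatives. These sets decrease. Moreover, $R_{m+1}$ is a function of $R_m$. Indeed, after duplicating branches, two trees are $\simeq_{m+1}$-equivalent iff their root colors agree and their branches can be paired off with equal letters and $\simeq_m$-equivalent subtrees. Hence $R_m=R_{N^2}$ for all $m\ge N^2$.

**The exchange property.** Consider the statement

$$(E_m)\qquad X\simeq_mX',\quad Y\simeq_mY',\quad X\vee Y\in\mathcal K,\quad X'\vee Y'\in\mathcal K\quad\Longrightarrow\quad X\vee Y'\in\mathcal K.$$

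Its truth depends only on $R_m$. If a constraint of depth $m\ge N^2$ defines $\mathcal K$, then $(E_m)$ holds, because each node of $X\vee Y'$ has an $m$-type from $X\vee Y$ or $X'\vee Y'$. So $(E_m)$ holds for $m=N^2$. We fix this $m$.

**From exchange to a constraint.** Let $T$ be a tree all of whose $(m+1)$-types occur in members of $\mathcal K$. It suffices to show $T\in\mathcal K$, for then the disjunction of the $(m+1)$-types occurring in $\mathcal K$ defines $\mathcal K$. Write $U(u)$ for $U(T,u)$. We prove the following by induction on $n\ge m$.

> $(P_n)$ If $X\vee Y\in\mathcal K$ and $X\vee Y\simeq_mY\simeq_mU(u)$, then $X\vee Y'\in\mathcal K$ for some $Y'\simeq_nU(u)$.

For $n=m$, take $Y'=Y$. For the induction step, choose $W\in\mathcal K$ with $W\simeq_{m+1}U(u)$, by unravelling a member of $\mathcal K$ at a node with the $(m+1)$-type of $u$.

Since $X\vee Y\simeq_mW$, each branch of $X$ is matched by a branch of $W$. Copies of these branches form a tree $X'\simeq_mX$. The tree $X'\vee W$ is $W$ with duplicated branches, so it is in $\mathcal K$. By $(E_m)$, $X\vee W\in\mathcal K$.

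Duplicate branches of $W$ so that each child $w$ of its root can be assigned a step from $u$ to some $v$, with the same letter and with subtree $Y_w\simeq_mU(v)$. Make sure that every step from $u$ is assigned at least twice. We replace the subtrees $Y_w$ one at a time by trees $\simeq_nU(v)$. This maintains $W\simeq_{m+1}U(u)$, even after the removal of any one branch.

To replace $Y_w$, root the current tree at $w$ and write it as $X_w\vee Y_w$. The tree $X_w$ has a single branch, with the reverse letter. Its subtree is $X\vee W^-$, where $W^-$ is $W$ without the branch of $w$. We have

$$X\vee W^-\simeq_mX\vee Y\simeq_mU(u).$$

The tree $U(v)$ also has a branch with the reverse letter and subtree $U(u)$. Hence $X_w\vee Y_w\simeq_mY_w$, and $(P_n)$ provides the replacement within $\mathcal K$. After all replacements, $W\simeq_{n+1}U(u)$. This proves $(P_{n+1})$.

Finally, apply $(P_n)$ with a one-node tree $X$ and with $Y=W$ as chosen above. It shows that every $n$-type of $T$ occurs in a member of $\mathcal K$. By Proposition 17(2), $T\in\mathcal K$. ∎

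### A.4 Non-Isolated Models (Proposition 19)

Let $S$ be exact, let $C$ be a non-isolated model, and let $c$ be a node of $C$. Fix $i$, and choose $r\ge i\cdot d+1$ at least as large as the depth of $S$. By Proposition 17(2), it suffices to find a tree with a node $u\approx_rc$ and $A^i(u)\neq\emptyset$.

**Many similar models.** The graph $C$ has an edge, since otherwise its 1-type would isolate it. For every $m$, some model not bisimilar to $C$ shares an $m$-type with $C$. For $m\ge r+|C|$, that model contains all $r$-types of $C$, because $C$ is connected. On the other hand, a fixed model not bisimilar to $C$ shares no $m$-type with $C$ for large $m$. So infinitely many pairwise non-bisimilar models contain all $r$-types of $C$.

**The tree.** Let $T_0$ be the unravelling of $C$ from $c$, with every step taken in $k+1$ copies, cut at depth $r+1$. For its leaves $\ell_1,\ell_2,\dots$, choose pairwise non-bisimilar models $D_1,D_2,\dots$ and nodes $v_j$ of $D_j$ with the $r$-type of the origin of $\ell_j$. Obtain $T$ by identifying each $\ell_j$ with the root of $U(D_j,v_j)$.

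By induction on $n\le r$, every node of $T$ has the $n$-type of its origin. At $\ell_j$, we use that its two origins are $\approx_r$-equivalent. Hence $T$ is valid for $S$. By Proposition 16 and exactness, every type that occurs in $T$, of any depth, occurs in an output.

**The nodes of $T_0$ are distinguishable.** Choose $n$ such that no $n$-type occurs in two different $D_j$. Nodes at depth at least $n$ in the $j$-th attached tree have $n$-types from $D_j$. Call a node *$j$-marked* if all nodes within distance $2r+2+n$ of it have $n$-types from $D_j$.

Sufficiently deep nodes of the $j$-th attached tree are $j$-marked. No node outside that tree is, because within the given distance it reaches depth at least $n$ in another attached tree. So, for $x\in T_0$, the distance to the nearest $j$-marked node is the distance from $x$ to $\ell_j$ plus a constant depending only on $j$.

The distance to the nearest $j$-marked node is invariant under bisimilarity. The distances to the leaves determine a node of $T_0$: for $x\neq y$, prolong the path from $y$ to $x$ to a leaf. Thus the nodes of $T_0$ are pairwise non-bisimilar in $T$. Choose $n'$ such that they have distinct $n'$-types.

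**Imitating $T$.** Take an input $G$ and a node $o$ of $O=q(G)$ with the $(n'+r+2)$-type of the root of $T$. Each node $x$ at distance at most $r+1$ from $o$ is $\approx_{n'+1}$-equivalent to a unique node $h(x)$ of $T_0$. The depth of $h(x)$ is at most that distance.

If $x$ is within distance $r$ of $o$, all neighbors of $h(x)$ lie in $T_0$. By uniqueness, $h$ maps the steps from $x$ onto the steps from $h(x)$, preserving letters. This has three consequences:

- $x$ has more than $k$ neighbors, so it is not fresh;
- $x$ has no loop;
- all steps from $x$ to a given neighbor have the same letter.

So within distance $r-1$ of $o$, all nodes and all adjacent pairs of $O$ are sites of $G$ with plain profiles.

We claim that $\mathrm{pr}(G,s)\in A^j(h(s))$ for all $j\le i$ and all nodes and adjacent pairs $s$ of $O$ within distance $r-1-jd$ of $o$. This is trivial for $j=0$. For the induction step, take a mosaic from $G$ that witnesses $s$. Its visible part is connected in $O$ and has at most $d$ nodes. So $h$ restricts to a folding of it, and the induction hypothesis gives (A1). For (A2), every neighbor of $h(x)$ is $h(y)$ for a neighbor $y$ of $x$, and the induction hypothesis applies to $(x,y)$.

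In particular, $A^i$ is nonempty at $h(o)$. This is the root of $T$, and it is $\approx_r$-equivalent to $c$. ∎

### A.5 Isolated Models (Proposition 20)

Call two distinct nodes of an input *linked* if some match sends two ports of one piece to them. For each $m_{\rm in}$-type $t$, decide whether some input has linked nodes $a_t,a'_t$ with $a_t$ of type $t$. This is a GNFO question, with a new unary predicate to separate the two nodes. If the answer is yes, find such an input $G_t$ by search. Let $b\ge k+1$ bound the number of nodes of every $q(G_t)$.

Let $C$ be isolated by $m$. An $m$-type of $C$ occurs in a component $O$ of some output $q(G)$, so $C$ is bisimilar to $O$. If $O$ has at most one kept node, then any two of its fresh nodes that stem from the same template node are bisimilar. In this case $O$ is bisimilar to a graph with at most $k+1$ nodes.

Otherwise, $O$ contains linked nodes $a,a'$, because it is connected. Let $t$ be the $m_{\rm in}$-type of $a$ in $G$. Form a chain of $L$ copies of $G$ followed by $L$ copies of $G_t$, in which consecutive copies share one node. The middle junction identifies $a$ with $a_t$. Going outward from there, the junctions alternate between $a'$ and $a$ on one side, and between $a'_t$ and $a_t$ on the other.

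Identifying nodes of equal $m_{\rm in}$-type preserves all $m_{\rm in}$-types, so the chain is an input. Each copy contributes a piece joining its two linked nodes. Hence all these nodes lie in one component $O_L$ of the output.

Fix $n\ge m$. We claim that, for large $L$, the node $a$ of the first copy has the same $n$-type in $O_L$ as $a$ has in $O$. Let $\rho$ map the first $L$ copies onto $G$.

A match of a connected component of $P$ that touches copy $j$ stays within copies $j-k,\dots,j+k$. If $j+k\le L$, then $\rho$ turns it into a match of that component in $G$. This extends to a match of $P$, since $q(G)$ is nonempty. Conversely, every match in $G$ lifts to each copy.

Relate a kept element $x$ to $\rho(x)$. Relate a fresh node $(z,\mu)$ to $(z,\mu')$ if $\mu'$ agrees with $\rho\circ\mu$ on the component of $P$ containing the ports of the piece of $z$. There is a single such component because $q$ is local. By the previous paragraph, related elements have equal colors and related nodes have matching steps, as long as we stay more than $k$ copies away from the middle. Each step advances by at most $k$ copies. The claim follows for $L\ge(n+3)k$.

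By the same argument, the node $a_t$ of the last copy has the same $n$-type in $O_L$ as in $q(G_t)$. The model $O_L$ shares an $m$-type with $C$ and is therefore bisimilar to $C$. So $C$ contains the $n$-type of $a_t$ in $q(G_t)$ for every $n$. As $C$ is finite, it is bisimilar to a component of $q(G_t)$. ∎

### A.6 Expressing Test (β)

**Lemma 25.** *Given $\varphi$ of depth $m_0$ and a number $b$, one can compute a constraint $\varphi^b$ of depth $m_1=2b+m_0+1$ with the following property. A finite connected graph is valid for $\varphi^b$ iff it is valid for $\varphi$ or bisimilar to a graph with at most $b$ nodes.*

*Proof.* Call a connected graph *small* if it has at most $b$ nodes. Call a node *tainted* if some node within distance $b$ of it violates $\varphi$. This property has depth $b+m_0\le m_1-1$. Let $\varphi^b$ say that the $m_1$-type of a tainted node occurs in a small graph. The "if" direction is immediate.

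Conversely, let $D$ be valid for $\varphi^b$ but not for $\varphi$. A tainted node $u$ of $D$ is $\approx_{m_1}$-equivalent to a node of a small graph. That node is tainted, and so all nodes of the small graph are. Hence all neighbors of $u$ are tainted. By connectivity, all nodes of $D$ are tainted.

Relate a node $u$ of $D$ to a node $c$ of a small graph if $u\approx_{m_1-1}c$. We also have $u\approx_{m_1}c'$ for some node $c'$ of a small graph. Then $c\approx_{2b}c'$, so $c$ and $c'$ are bisimilar, and $u\approx_{m_1}c$. The relation is therefore a nonempty bisimulation. ∎

### A.7 Output Theory of $q^\star$ (Proposition 22)

Let $\theta_i$ say that a node with symbol $\triangleright$ starts a run that stops within $i$ transitions or makes at least $i$ transitions. This is a constraint. Such a run consists of two walks of bounded length from the node, and there are finitely many sequences of symbols and directions to list.

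*Part 1, necessity.* If an output is nonempty, the pattern has a match, so every match of one of its three paths extends to a match of the whole pattern. The output is then valid for $S_{\rm base}$, by the form of the template and by (I1).

By (I2) and (I3), every node with symbol $\triangleright$ starts a directed walk $\alpha_0\,\beta_0\,\alpha_1\,\beta_1\cdots$ in the input. The edge from $\alpha_i$ to $\beta_i$ carries a state $p_i$, and the walk is infinite or ends where $\delta$ gives *stop*. The query creates the edges $\alpha_0\to\beta_0$ and $\alpha_i\to\alpha_{i+1}$, and an edge between $\beta_i$ and $\beta_{i+1}$ in the prescribed direction. This is a successful run in the output.

Thus $S_{\rm base}$ and all $\theta_i$ belong to $\mathrm{Th}$. In a finite graph valid for all $\theta_i$, König's lemma gives a successful run from every node with symbol $\triangleright$.

*Part 1, sufficiency.* Let $D$ satisfy the stated conditions. Build a graph $G$, starting from a copy of $D$. In all copies of $D$, edges get the color $\{\mathsf E\}$.

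For each node $x$ with symbol $\triangleright$ in a copy, choose a successful run from its original in $D$. Take a new copy of $D$ for each of $\beta_0,\alpha_1,\beta_1,\dots$. Join $x$ and the copies of these nodes, in this order, by a directed path. Its edges carry only the atoms demanded by (I2) and (I3). Repeat this for all new copies. Finally, add a separate node with symbol $\triangleleft$ and a loop carrying $\mathsf E,\mathsf F_1,\mathsf F_2,\mathsf B_1,\mathsf B_2$. Then $G$ is valid for $S_{\mathcal A}$, and the pattern has a match.

A node in a copy has at most one incoming path edge. It also has at most one outgoing edge carrying $\mathsf F_2$ or $\mathsf B_2$, namely the continuation of that same path. So, apart from the separate node, the two longer pattern paths match only where intended, and the edges they create follow the chosen runs.

Consequently, every output edge between nodes of copies projects to an edge of $D$. Conversely, every edge of $D$ appears in the output within each copy, and all nodes of the copies are kept. The projection to $D$ is thus a bisimulation. By Proposition 16(2), $D$ is valid for $\mathrm{Th}$.

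*Parts 2 and 3.* In a graph valid for $S_{\rm base}$, consider a directed walk from a node with symbol $\triangleright$ that meets no $\triangleleft$ before its last node. It extends to a walk spelling a complete word. If that word is not in $L(\mathcal A)$, the successful run on the word maps to a successful run in the graph.

If $L(\mathcal A)$ is empty, it follows that $S_{\rm base}$ is exact. Otherwise, a word in $L(\mathcal A)$ is valid for $S_{\rm base}$ but not for $\mathrm{Th}$. This proves Part 3.

Suppose all words in $L(\mathcal A)$ have at most $\ell$ letters. In a run with $\ell$ transitions, the head $\alpha$ traces a walk of $\ell+1$ nodes with no $\triangleleft$ before the last. Its completion is too long to be in $L(\mathcal A)$, so a successful run exists. By Part 1, $S_{\rm base}\wedge\theta_\ell$ is exact.

Suppose instead that $L(\mathcal A)$ is infinite, and fix $m$. Choose $w_0\cdots w_\ell\in L(\mathcal A)$ with $\ell>2m+2$. Replacing $w_1$ by the junk symbol gives a complete word outside $L(\mathcal A)$ with a single $\triangleright$, and so does replacing $w_{\ell-1}$. Both words are models by Part 1.

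Every position is at distance greater than $m$ from position $1$ or from position $\ell-1$. So every $m$-type of the original word occurs in a model. The word is therefore valid for $S_m$, but it is not valid for $\mathrm{Th}$. Hence no $S_m$ is exact. ∎
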